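# Herded Sampling in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herded Gibbs is a deterministic sampler with error $O(1/T)$ on fully connected graphical models, but its memory and its error bound are exponential in the number of variables $N$. We ask for the same rate with polynomial time per sample and polynomial constants for the marginals. We prove that such a sampler exists for all models on which Gibbs mixes rapidly if and only if promise-P equals promise-BPP. The hardest cases already occur among Ising models of bounded degree with bounded couplings and fields. For densely connected models no assumption is needed. We construct the sampler, and a deterministic fully polynomial approximation scheme for the partition function, for all mean-field-scaled Markov random fields of fixed order and alphabet, at every fixed temperature.

## 1 Introduction

Randomized samplers estimate expectations with error $O(1/\sqrt T)$ after $T$ samples. Deterministic samplers can cancel their past errors, and both herding [1, 2] and rotor walks [3] use this to reach $O(1/T)$. Bornn, Chen, de Freitas, Eskelin, Fang and Welling [4] brought the idea to unnormalized distributions. Their herded Gibbs algorithm herds each full conditional, and they proved the rate $O(1/T)$ on complete graphs.

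Their larger aim was a deterministic sampler that is as generic as Gibbs and converges faster. They named three obstacles. The algorithm has no guarantee on sparse graphs, where the sharing of weights causes bias [5]. It needs exponential memory on dense graphs. Finally, its proven error constant is exponential in $N$, even for a single marginal. Other bounds for deterministic walks also depend on the size of the state space [6].

Recall that herding matches a vector $\bar\phi$ in the convex hull of features $\phi(u)$ in a Hilbert space. Starting from $w_0=0$, it iterates

$$u_{t+1}=\arg\max_u\ \mathrm{Re}\,\langle w_t,\phi(u)\rangle,\qquad w_{t+1}=w_t+\bar\phi-\phi(u_{t+1}).\tag{1}$$

The difficulty with an unnormalized target is that $\bar\phi$ is unknown.

In this paper we determine what a generic solution requires. It exists exactly when every polynomial-time randomized algorithm for a promise problem can be derandomized. The equivalence holds even if one asks only for constant accuracy on sparse Ising models at a fixed temperature. Known derandomizations of Gibbs rest on additional structure, such as local samplers [7] or zero-free regions [8]. Our result shows that replacing such structure by polynomial mixing would prove new circuit lower bounds.

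We then solve the dense case unconditionally. Earlier polynomial-time methods for general dense models approximate $\log Z$ within $\varepsilon N$ [9]. For Ising models, Koehler, Lee and Risteski [10] gave randomized algorithms that reach low temperatures. Deterministic approximation schemes were found by Yi [11], at zero field under a spectral condition, and by Yin and Zhang [8], in high-temperature and uniqueness regimes. Our algorithm allows every fixed temperature, arbitrary fields and interactions of any fixed order. We know of no earlier polynomial-time approximation scheme in this generality, even a randomized one.

## 2 Herded Sampling

A model is given by rational tables $\theta_e$, indexed by sets $e\subseteq[N]$, and defines

$$\pi(x)=\frac1Z\exp\Big(\sum_e\theta_e(x_e)\Big),\qquad x\in[q]^N.$$

Put $\Lambda=\lceil 1+N\log_2q+3\sum_e\|\theta_e\|_\infty\rceil$, so that $\pi(x)\ge2^{1-\Lambda}$. The *size* of the model is its description length plus $\Lambda$.

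List the events $\{x_S=z\}$, $S\ne\emptyset$, as $E_1,E_2,\dots$ in order of increasing $|S|$. An *$\ell$-summary* of $\pi$ is an explicitly listed distribution $\nu$ with $|\nu(E_j)-\pi(E_j)|\le1/\ell$ for all $j\le\ell$.

Our samplers compute summaries and turn them into one unweighted sequence by Algorithm 1. Its subroutine Round, given in Lemma 4, converts nonnegative weights with an integer total into a multiset with the same total.

> **Algorithm 1: From summaries to samples.**
>
> **Step 1.** For $k=0,\dots,\Lambda-1$, compute a $2^k$-summary $\nu_k$ and call Emit(Round$(2^k\nu_k)$).
>
> **Step 2.** Put $L=2^\Lambda$ and $n_0=0$. For $k=1,2,\dots$, enumerate $[q]^N$ to compute nonnegative rational weights $a_k$ of total $kL$ with $\|a_k-kL\pi\|_1\le1/2$. Set $n_k=\mathrm{Round}(a_k)$ and call Emit$(n_k-n_{k-1})$.
>
> **Emit$(n)$.** If the multiset $n$ has one element, output it. Otherwise set $n'=\mathrm{Round}(n/2)$, and call Emit$(n')$ and then Emit$(n-n')$.

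Step 2 begins only after exponentially many samples. Its role is to keep the rate exactly $O(1/T)$ for all $T$.

For dense models, the summaries come from herding one variable at a time. Let $m$ be a product distribution. Let $F$ be a product of complex factors, each of modulus at most one and each depending on at most $r$ variables. Split $x=(u,y)$ after coordinate $i$, and let $\phi_i(u)$ be the function of $y$ obtained by multiplying the factors that involve a coordinate of $u$. The kernel

$$k_i(u,u')=\mathbb E_{y\sim m_{>i}}\big[\phi_i(u)(y)\,\overline{\phi_i(u')(y)}\big]\tag{2}$$

is again the expectation of such a product, now with at most $r-1$ variables in each factor. This permits a recursion of depth $r$.

> **Algorithm 2: Herded integration.** Input: $m$, $F$, $r$, $\varepsilon$.
>
> If $r=0$, return the constant $F$. Otherwise put $n=\lceil8N^2/\varepsilon^2\rceil$ and let $Q_0$ be the point mass on the empty prefix. For $i=1,\dots,N$:
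>
> **Step 1.** Set $Q=Q_{i-1}\times m_i$.
>
> **Step 2.** Recursively estimate $k_i(u,u')$ within $1/n$ for all $u,u'$ in the support of $Q$.
>
> **Step 3.** Using these estimates, run $n$ steps of (1) over that support, with target $\mathbb E_Q\phi_i$. Let $Q_i$ be the empirical distribution of the chosen prefixes.
>
> Return $\mathbb E_{Q_N}F$.

## 3 Analysis

Let $P_T$ be the empirical distribution of the first $T$ samples.

**Definition 1.** A *fast sampler* for a class of models is a deterministic algorithm that outputs its $t$-th sample in time polynomial in $t$ and the size of the model, and satisfies

$$|P_T(X_S=z)-\pi(X_S=z)|\le\frac{12\,\Lambda\,(qN)^{|S|}}{T}\qquad\text{for all }T,\ S,\ z.\tag{3}$$

Thus one sequence, with no burn-in, converges to the joint distribution at rate $O(1/T)$, and its marginals of each fixed order have polynomial constants. The rate is measured in samples, and later samples may cost more than earlier ones.

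**Proposition 1.** *If $\ell$-summaries can be computed deterministically in time polynomial in $\ell$ and the size of the model, then Algorithm 1 is a fast sampler.*

We first consider generic samplers. We say that Gibbs *mixes in $\tau$ sweeps* if $\tau$ systematic sweeps bring it within total variation distance $1/4$ of $\pi$ from every start. An Ising model has $q=2$ and $|e|\le2$.

**Theorem 2.** *There are absolute constants $\Delta$ and $J$ such that, for every fixed $\gamma>0$, the following are equivalent.*

*(a) Promise-P equals promise-BPP.*

*(b) There is a fast sampler for all models that is given a number $\tau$ of sweeps in which Gibbs mixes, and is allowed time polynomial in $\tau$ as well.*

*(c) A deterministic polynomial-time algorithm estimates the one-variable marginals within $1/10$ for every Ising model that has degree at most $\Delta$, has $\|\theta_e\|_\infty\le J$ for all $e$, and mixes in $N^\gamma$ sweeps under every scan order.*

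Statement (a) holds if some language decidable in time $2^{O(n)}$ needs circuits of size $2^{\Omega(n)}$ at all large lengths [12]. Under that standard hypothesis, generic fast samplers exist. Conversely, (a) implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [13]. Any variant of herded Gibbs that provably keeps within a polynomial of Gibbs on sparse models would therefore establish this lower bound.

The main work is to show that (c) implies (a). We encode a fault-tolerant circuit in an Ising model. Fault tolerance alone obstructs mixing, because the computed gates hold the inputs in place. We therefore add a clock of logarithmic width, whose failure switches off all later gates. The point of failure can move backward through the circuit at polynomial cost, releasing the gates one at a time.

Call a model *$\beta$-dense of order $r$* if all its sets have $|e|\le r$ and

$$\|\theta_e\|_\infty\le\beta N^{1-|e|}\qquad\text{whenever }|e|\ge2.$$

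This is the usual mean-field scaling, with $\beta$ the inverse temperature. The interactions need have no symmetry, sign pattern or low rank, and the unary potentials are unrestricted.

**Theorem 3.** *Fix $q$, $r$ and $\beta$. The $\beta$-dense models of order $r$ have a fast sampler. Moreover, a deterministic algorithm approximates their partition functions within a factor $1\pm\varepsilon$ in time polynomial in the size and $1/\varepsilon$.*

The proof writes $\pi$, up to a small relative error, as a mixture of polynomially many components. Each component has importance weights of bounded variance with respect to a mean-field approximation. Algorithm 2 then derandomizes the importance sampling. All proofs are in the appendices.

## 4 Examples

**Boltzmann machines.** Take a complete graph with couplings $|J_{ij}|\le\beta/N$ and bounded biases. Herded Gibbs maintains $N2^{N-1}$ weights. Here $\Lambda=O(N)$, so Theorem 3 gives error $O(N^2/T)$ for means and $O(N^3/T)$ for pair correlations, with polynomial resources. The class includes the low-temperature Curie–Weiss model, on which Gibbs needs exponential time [14].

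**Fully connected CRFs.** Take $q$ labels, arbitrary evidence at each position, pair potentials of size $O(1/N)$ and triple potentials of size $O(1/N^2)$. Theorem 3 gives the label marginals and the log-likelihood within $\varepsilon$ in deterministic polynomial time, even when the posterior is multimodal.

## 5 Conclusions and Future Work

A generic deterministic Gibbs sampler with rate $O(1/T)$ is equivalent to derandomization, and sparse Ising models carry the whole difficulty. Dense models admit such a sampler at every fixed temperature.

Our polynomials have large degree, and in Theorem 3 the degree depends on $q$, $r$ and $\beta$. We do not propose these algorithms for practical use. Whether Theorem 2 holds on the square lattice with bounded couplings is left open.

Several ingredients have close relatives. Herding inside a particle method appears in [15], and Yin and Zhang [8] use greedy compression for deterministic counting. Reducing the order of an interaction by Cauchy–Schwarz goes back to [16]. Splitting off a few directions and tilting the remainder follows the approach of [10] to Ising models. Lemma 4 is the rounding argument of Beck and Fiala [17].

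For Theorem 2 we use von Neumann's multiplexing in Pippenger's form [18], and hidden units as in Younes [19]. The retreating clock recalls Bennett's Brownian computers [20] and the backtracking chain of Sinclair and Jerrum [21]. Quantum Gibbs samplers are known to be computationally universal at inverse temperatures that grow with the system [22]. Here the temperature and the degree are fixed, and mixing holds from every start.

## A Proof of Proposition 1

**Lemma 4.** *Given listed nonnegative rational weights $a$ with an integer total, one can compute in polynomial time integer weights $n=\mathrm{Round}(a)$ with the same total, with $\lfloor a\rfloor\le n\le\lceil a\rceil$, and with $|n(E_j)-a(E_j)|\le j+1$ for every $j$.*

*Proof.* Suppose $k>0$ weights are not integers. Then $k\ge2$. Preserving the total and the masses of $E_1,\dots,E_{k-2}$ imposes at most $k-1$ linear conditions on these weights. Move them in a nonzero direction satisfying the conditions until one becomes an integer, and repeat. The mass of $E_j$ is preserved while $k\ge j+2$. After that at most $j+1$ weights change, each by less than one. ∎

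*Proof of Proposition 1.* Call the multisets emitted in Steps 1 and 2 *blocks*. In Step 2 we have $a_k-a_{k-1}\ge L\pi-1\ge1$ pointwise, where $a_0=0$. Hence $n_k\ge n_{k-1}$, and the blocks are well defined. The $t$-th sample lies in a block of size at most $t$, and $q^N\le L\le t$ in Step 2. This gives the time bound.

Fix $j$ and put $b=j+2$. Define the error of a multiset $n$ as $\big|n(E_j)-|n|\pi(E_j)\big|$.

A block of size $\ell$ in Step 1 has error at most $b$. This follows from Lemma 4 if $j\le\ell$, and is trivial otherwise. Each $n_k$ also has error at most $b$, so each block in Step 2 has error at most $2b$. If a multiset has error at most $2b$, its two halves have error at most $b+j+1\le2b$. Thus every multiset passed to Emit has error at most $2b$.

The first $T$ samples consist of at most $\Lambda$ blocks from Step 1, one multiset $n_k$, and at most $\Lambda$ dyadic pieces of an unfinished block. Their error is at most $(3\Lambda+1)b\le12j\Lambda$. An event on $s$ variables has index $j\le(qN)^s$, which gives (3). ∎

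Both theorems obtain their summaries through the next lemma.

**Lemma 5.** *Let $m$ be a product distribution on $[q]^N$ and let $F:[q]^N\to\mathbb R^d$. Suppose that for any prefix $u$ we can compute $\hat F(u)$ within $\varepsilon$ of $\mathbb E_{y\sim m}F(u,y)$ in the maximum norm. With polynomially many such evaluations, we can compute a distribution on at most $d+1$ points under which the mean of $F$ is within $2N\varepsilon$ of $\mathbb E_mF$.*

*Proof.* Start from the empty prefix. Given $\nu_{i-1}$, form $\nu_{i-1}\times m_i$. By Carathéodory's theorem, implemented by linear programming, replace it with a distribution $\nu_i$ on at most $d+1$ of its atoms that has the same mean of $\hat F$. Each of the $N$ replacements changes the mean of the true conditional expectation by at most $2\varepsilon$. ∎

## B Proof of Theorem 2

We use two standard facts. Deciding whether a circuit accepts with probability at least $0.9$ or at most $0.1$ is complete for promise-BPP. Under (a), acceptance probabilities can be estimated within $\varepsilon$ deterministically, in time polynomial in the circuit size and $1/\varepsilon$.

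Assume (a). Running Gibbs for $O(\tau\log(2\ell))$ sweeps with rounded conditionals gives a polynomial-size circuit. It maps uniform bits to a state whose law is within $1/(2\ell)$ of $\pi$. Apply Lemma 5 to these bits, with $F$ recording which of $E_1,\dots,E_\ell$ contain the output. The conditional expectations are acceptance probabilities, so they can be estimated. The image of the resulting distribution is an $\ell$-summary, and Proposition 1 gives (b).

By (3), (b) implies (c). The rest of this appendix shows that (c) implies (a).

### B.1 Notation

Take a circuit with nodes $1,\dots,n$ in topological order and output node $n$. We may assume that every node is an input or a NAND gate, and feeds at most two gates.

Let $K=O(\log n)$ be the least square with $2^K\ge200n$. Let $\Gamma$ be a $D$-regular multigraph on $[K]$ whose normalized adjacency matrix $M$ has all nontrivial eigenvalues at most $1/16$ in absolute value. A fixed power of the Margulis–Gabber–Galil graph [23] has this property, with $D$ an absolute constant.

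For $z\in\{0,1\}^K$, let $R_i(z)=1$ if more than half of the neighbors of $i$ carry a one, and let $R_i(z)=0$ otherwise.

**Lemma 6.** *If $z$ differs from a constant string in $s\le K/4$ positions, then $R(z)$ differs from that string in at most $s/16$ positions.*

*Proof.* Let $S$ be the set of these $s$ positions. Then $\|M1_S-(s/K)1\|_2^2\le s/256$. A wrong output $i$ has $(M1_S)_i\ge1/2$, so it contributes at least $1/16$ to the left side. ∎

### B.2 The Model

Put $\eta=2^{-4(6D+2)}$. Layer $j$ has clock variables $c^j\in\{0,1\}^K$ and data variables $y^j\in\{0,1\}^K$. With $c^0\equiv1$, generate the layers in order as follows.

- Set $c^j_i=R_i(c^{j-1})$, and flip it with probability $\eta$.
- If node $j$ is a gate fed by $a$ and $b$, set $y^j_i=c^j_i\wedge\mathrm{NAND}(R_i(y^a),R_i(y^b))$, and flip it with probability $\eta$.
- If node $j$ is an input, draw $y^j$ with probability proportional to $\exp(-16\,\mathrm{cut}_\Gamma(y^j))$, where the cut counts edges with unequal endpoints.

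All these random choices are independent. We call the flips *faults*.

**Lemma 7.** *The average of the marginals $\Pr(y^n_i=1)$ exceeds $0.66$ if the circuit accepts with probability at least $0.9$. It is below $0.34$ if the circuit accepts with probability at most $0.1$.*

*Proof.* A string at distance more than $K/4$ from both constant strings has cut at least $\frac{15}{16}\cdot\frac{3}{16}DK\ge K/8$. An input layer draws such a string with probability at most $2^Ke^{-2K}\le2^{-K}$. A layer has more than $K/8$ faults with probability at most $2^{2K}\eta^{K/8}\le2^{-K}$.

With probability at least $0.99$, neither event occurs in any layer. Conditionally on this, the majority values of the input strings are independent fair bits, by symmetry.

By induction, each $c^j$ is within distance $K/4$ of all ones, and each $y^j$ is within $K/4$ of the constant string holding the value of node $j$. Indeed, Lemma 6 bounds the number of wrong positions in a clock or gate string by $3K/64+K/8<K/4$. The claim follows because $0.99\cdot0.9\cdot0.75>0.66$. ∎

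The joint law is a product of positive factors, each on at most $2D+2$ variables. Each variable occurs in boundedly many factors. The factors that are not pairwise have rational values and come from a fixed finite list. We now make them pairwise.

**Lemma 8.** *Every positive function $\psi$ on $\{0,1\}^k$ with algebraic values can be written as*

$$\psi(x)=e^{p(x)}\prod_{|S|\ge3}\big(1+e^{a_S(x_S)}\big),$$

*where $p$ is quadratic, each $a_S$ is affine, and all coefficients are logarithms of positive algebraic numbers.*

*Proof.* For $u\ge1$, consider the coefficient of $\prod_{i\in S}x_i$ in the multilinear expansion of

$$\log\big(1+u^{\,2\sum_{i\in S}x_i-2|S|+1}\big).$$

It is continuous in $u$, vanishes at $u=1$, and tends to infinity with $u$. Replacing one $x_i$ by $1-x_i$ reverses its sign. We can therefore match the corresponding coefficient of $\log\psi$. The required $u$ is algebraic, because the exponential of the coefficient is a nonconstant rational function of $u$ with rational coefficients. Dividing $\psi$ by this factor changes only the coefficients of subsets of $S$. Proceed in order of decreasing $|S|$. ∎

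Write each $1+e^{a}$ as $\sum_{h\in\{0,1\}}e^{ha}$, introducing a hidden variable $h$. This yields an Ising model $\pi$ with bounded degree and bounded parameters, whose visible variables have exactly the law above.

Given the visible variables, the hidden ones are independent. Place the hidden variables of the factor that generates $c^j_i$ or $y^j_i$ in layer $j$. They can be generated at the end of that layer, each from its own uniform random number.

### B.3 Switching Off the Clock

From now on $C$ denotes an absolute constant that may change between occurrences.

Draw $X\sim\pi$, and let $\omega$ be an independent copy of all the random choices that generate a sample. For $1\le j\le n$, define $X^j$ by

- copying the layers before $j$ from $X$,
- setting all of layer $j$ to zero, and
- generating the later layers from $\omega$.

Put $X^{n+1}=X$. Note that $X^1$ depends only on $\omega$. Whatever the earlier layers are, layer $j$ is all zero with conditional probability at least $C^{-K}$ under $\pi$. Therefore

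$$\Pr(X^j=x)\le C^K\pi(x).\tag{4}$$

Let *site* $(j,i)$ hold $c^j_i$, $y^j_i$ and their hidden variables. Join $(j,i)$ to $(j',i')$ if $i$ and $i'$ are adjacent in $\Gamma$, and either $|j-j'|=1$ or one of the nodes $j,j'$ feeds the other. This graph has degree at most $6D$.

Let $L_j$ be the set of sites in layers $j$ and $j+1$. A set of sites is *$j$-rooted* if it contains $L_j$ and each of its components meets $L_j$. There are at most $2^{6Ds}$ such sets of size $s$, since a breadth-first search from $L_j$ identifies one with at most $6Ds$ membership queries.

**Lemma 9.** *There is an event $\mathcal G$, determined by $\omega$ and of probability at least $1/2$, on which the following holds for every $j$. The states $X^j$ and $X^{j+1}$ differ only at sites in or adjacent to a $j$-rooted set of size at most $4K$.*

*Proof.* Define $\bar c^1\equiv0$. For $l\ge2$, let $\bar c^{\,l}_i=1$ exactly when $R_i(\bar c^{\,l-1})=1$ or $\omega$ has a clock fault at $(l,i)$. Call these sites *active*. Since $R$ is monotone, the clock of $X^j$ is at most $\bar c$ in all layers from $j$ onward.

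Let $W_j$ be the union of the components of the active set that meet or are adjacent to $L_j$. Then $V_j=L_j\cup W_j$ is $j$-rooted.

Consider a visible variable beyond layer $j+1$ at which $X^j$ and $X^{j+1}$ differ. It is not an input variable, and it has the same fault in both states. Hence one of the variables from which it is computed also differs. Its site is active, because otherwise the clock there would be zero in both states, and both gate outputs would equal the fault bit. Tracing differences backward thus follows active sites until it reaches $L_j$. So all visible differences lie in $V_j$, and all hidden differences lie in or next to $V_j$.

It remains to bound $|V_j|$. Except with probability $n2^{-K}$, every layer of $\omega$ has at most $K/8$ faults. Lemma 6 then shows that every layer has at most $K/4$ active sites.

Let $w_l$ be the number of sites of $W_j$ in layer $l$, and let $f_l$ count those with a clock fault. All active neighbors of a site of $W_j$ belong to $W_j$. Lemma 6 therefore gives $w_l\le w_{l-1}/16+f_l$. Summing over $l$ shows that at least $15/16$ of the sites of $W_j$ have clock faults.

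If $|V_j|=s>4K$, then $|W_j|\ge s/2$, so $V_j$ contains at least $s/4$ clock faults. A union bound over $j$ and over rooted sets bounds the probability of this by

$$n\sum_{s>4K}2^{6Ds}\,2^s\,\eta^{s/4}=n2^{-4K}.$$

The two failure probabilities sum to less than $1/2$. ∎

### B.4 Rapid Mixing

On $\mathcal G$, join $X^j$ to $X^{j+1}$ by flipping the differing variables one at a time. Each of these $n$ segments has length at most $CK$.

Suppose that segment $j$ visits a state $z$. By Lemma 9 and the count of rooted sets, there are at most $C^K$ possible values $x$ of $X^j$. Each differs from $z$ in at most $CK$ variables, so $\pi(x)\le C^K\pi(z)$. By (4),

$$\Pr(\mathcal G\text{ holds and segment }j\text{ visits }z)\le C^K\pi(z).$$

Write $z^v$ for $z$ with variable $v$ flipped. Since $X$ is independent of $\omega$, Cauchy–Schwarz along the path gives, for every $f$,

$$\mathrm{Var}_\pi f\le2\,\mathbb E\big[1_{\mathcal G}\,(f(X)-f(X^1))^2\big]\le n^2C^K\sum_v\mathbb E_{z\sim\pi}\big(f(z)-f(z^v)\big)^2.\tag{5}$$

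The parameters are sums of fixed computable constants. Round them to rationals so that $\pi$ changes pointwise by a factor in $[0.99,1.01]$. Then (5) persists with another $C$.

Let $P_v$ be the Gibbs update of $v$, which is an orthogonal projection in $L^2(\pi)$. All conditionals are bounded away from zero, so (5) yields

$$\mathrm{Var}_\pi f\le\kappa\sum_v\|f-P_vf\|^2,\qquad\kappa=n^{O(1)}.$$

Number the $N$ variables in any order. For $f$ of mean zero, put $f_0=f$ and $f_v=P_vf_{v-1}$. Let

$$\delta=\|f\|^2-\|f_N\|^2=\sum_v\|f_{v-1}-f_v\|^2.$$

Since $f_v$ lies in the range of $P_v$, we have $\|f-P_vf\|^2\le\|f-f_v\|^2\le N\delta$. Hence $\delta\ge\|f\|^2/(\kappa N^2)$. Every sweep thus multiplies the squared norm by at most $1-1/(\kappa N^2)$. Because $\min\pi\ge C^{-N}$, Gibbs mixes in $O(\kappa N^3)=n^{O(1)}$ sweeps.

Finally, add polynomially many isolated variables, so that this bound is at most $N^\gamma$ for the new $N$. The model is constructed in polynomial time and satisfies the promise in (c). By Lemma 7, marginals accurate within $1/10$ decide the circuit problem. This proves Theorem 2. ∎

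## C Proof of Theorem 3

We may assume $r\ge2$. Constants and polynomial degrees may depend on $q$, $r$ and $\beta$.

### C.1 Deterministic Importance Sampling

**Lemma 10.** *For fixed $r$, Algorithm 2 returns $\mathbb E_mF$ within $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* We use induction on $r$. In round $i$, the features have norm at most one in $L^2(m_{>i})$. The herding weight $w_t$ is a combination of features whose coefficients have absolute sum at most $2t$. Each score in (1) is therefore computed within $2t/n$, and the chosen prefix satisfies

$$\mathrm{Re}\,\langle w_t,\ \mathbb E_Q\phi_i-\phi_i(u_{t+1})\rangle\le4t/n.$$

Thus $\|w_{t+1}\|^2\le\|w_t\|^2+8t/n+4$, and $\|w_n\|^2\le8n$. It follows that $\|\mathbb E_Q\phi_i-\mathbb E_{Q_i}\phi_i\|\le\varepsilon/N$.

We have $F(u,y)=\phi_i(u)(y)B(y)$ with $|B|\le1$. By Cauchy–Schwarz, replacing $Q\times m_{>i}$ with $Q_i\times m_{>i}$ changes the mean of $F$ by at most $\varepsilon/N$. Sum over the $N$ rounds.

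There are at most $N(nq)^2$ recursive calls, each with at most twice as many factors and accuracy $1/n$. The depth is $r$, so the time is polynomial. ∎

**Lemma 11.** *Let $m$ be a product distribution. Let $Y$ be a sum of potentials of order at most $r$ whose maximum norms sum to at most $M$, and suppose $\mathbb E_me^{2Y}\le V$, where $V\ge1$. In time polynomial in the input length, $M$, $V$, $\ell$ and $1/\varepsilon$, one can list a nonnegative measure $\nu$ such that*

$$|\nu(E)-\mathbb E_m[e^Y1_E]|\le\varepsilon\qquad\text{for }E=[q]^N,E_1,\dots,E_\ell.$$

*Proof.* Put $\alpha=\varepsilon/(6\sqrt V)$. Round the potentials to multiples of an inverse-polynomial number $\delta$, so that their sum $\tilde Y$ is within $\alpha$ of $Y$. Let $W=\min(e^{\tilde Y},V/\alpha)$. Then

$$\mathbb E_m|W-e^Y|\le2\alpha\sqrt V+\alpha\le\varepsilon/2.$$

Now $W$ is a function of the integer $\tilde Y/\delta$, which lies in a range of polynomial length $L$. Discrete Fourier inversion gives $W=\sum_{k<L}c_k\zeta^{k\tilde Y/\delta}$, where $\zeta$ is a primitive $L$-th root of unity and $|c_k|\le V/\alpha$.

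Each $\zeta^{k\tilde Y/\delta}1_E$ is a product of factors of modulus at most one and order at most $r$. This remains true after fixing a prefix. So Lemma 10 estimates all the conditional expectations of $W1_E$. Apply Lemma 5 to these $\ell+1$ functions with final error $\varepsilon/2$, and multiply the resulting weights by $W$. ∎

### C.2 A Quadratic Bound on the Interactions

Let $\mu$ be the product distribution defined by the unary potentials, and put $H=\sum_{|e|\ge2}\theta_e$. Then $\pi\propto\mu e^H$, and the normalizer of $\mu$ is explicit.

Identify a product distribution $m$ with its vector of marginals in $\mathbb R^{Nq}$, and a state $x$ with its point mass. Extend $H$ multilinearly by $H(m)=\mathbb E_mH$. Define the local field $g_i(m)\in\mathbb R^q$ by

$$g_i(m)(a)=\sum_{e\ni i,\ |e|\ge2}\mathbb E_m\,\theta_e(a,X_{e\setminus i}).$$

For $x\sim m$ write $\xi=x-m$, with blocks $\xi_i$. The nonlinear part of $H$ is

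$$\rho(x)=H(x)-H(m)-\sum_i\langle\xi_i,g_i(m)\rangle.$$

**Lemma 12.** *One can compute a positive semidefinite matrix $A$, with $S=\mathrm{tr}\,A=O(1)$, such that for every product distribution $m$,*

$$\mathbb E_m\exp\big(4\rho-8\,\xi^\top A\xi\big)\le1.\tag{6}$$

*Proof.* Fix $i$. Take a value $a\in[q]$, a set $f\not\ni i$ with $|f|\le r-2$, and $z\in[q]^f$. Define $v_{a,f,z}\in\mathbb R^{Nq}$ by

$$v_{a,f,z}(j,b)=\theta_{f\cup\{i,j\}}(x_i=a,\ x_j=b,\ x_f=z)\quad\text{for }j\notin f\cup\{i\},$$

with all other entries zero. Its squared norm is at most $q\beta^2N^{-2|f|-1}$.

At a product distribution $y$, the derivative of $g_i(\cdot)(a)$ in a direction $u$ is $\sum_{f,z}\Pr_y(X_f=z)\langle v_{a,f,z},u\rangle$. Also $\sum_{a,f,z}N^{-|f|}\le qe^q\le c$, where $c=q3^q$. By Cauchy–Schwarz, whenever $m$ and $m+u$ are product distributions,

$$\|g_i(m+u)-g_i(m)\|_\infty^2\le\Big(\sum_{a,f,z}|\langle v_{a,f,z},u\rangle|\Big)^2\le u^\top A_iu,$$

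where $A_i=c\sum_{a,f,z}N^{|f|}v_{a,f,z}v_{a,f,z}^\top$. Its trace is at most $c^2q\beta^2/N$.

Let $\Pi_i$ project onto the blocks before $i$, and put $A=\sum_i\Pi_iA_i\Pi_i$. Then $S\le c^2q\beta^2$. Replacing $m_i$ by $x_i$ one block at a time gives

$$\rho=\sum_i\langle\xi_i,d_i\rangle,\qquad d_i=g_i(m+\Pi_i\xi)-g_i(m),\qquad\sum_i\|d_i\|_\infty^2\le\xi^\top A\xi.$$

The vector $d_i$ depends only on $x_{<i}$. Given these values, Hoeffding's lemma bounds the expectation of $\exp(4\langle\xi_i,d_i\rangle-8\|d_i\|_\infty^2)$ by one. Iterating over $i$ proves (6). ∎

Split $A=A_++A_-$, where $A_+$ carries the eigenvalues above $1/32$. Its rank is $d\le32S$. Choose a $d\times Nq$ matrix $U$ with $U^\top U=2A_+$.

Hoeffding's lemma also gives $\mathbb E_me^{\langle t,\xi\rangle}\le e^{\|t\|^2/2}$ for every vector $t$. Let $w$ be a standard Gaussian vector, and let $\lambda_k\le1/32$ be the eigenvalues of $A_-$. Then

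$$\mathbb E_me^{8\xi^\top A_-\xi}=\mathbb E_w\mathbb E_me^{4w^\top A_-^{1/2}\xi}\le\mathbb E_we^{8w^\top A_-w}=\prod_k(1-16\lambda_k)^{-1/2}\le e^{16S}.\tag{7}$$

### C.3 Mean-Field Proposals

For $v\in\mathbb R^d$ put $G_v(x)=H(x)-\|Ux-v\|^2$. This is again a sum of potentials of order at most $r$. The quadratic term confines the few directions in which $H$ may be unstable.

**Lemma 13.** *In time polynomial in the size and $\|v\|$, one can find a product distribution $m$ and a number $\Phi$ such that $\mu e^{G_v}=e^\Phi me^Y$, where*

$$\mathbb E_me^Y\ge1,\qquad\mathbb E_me^{2Y}\le e^{4+16S},$$

*and $Y$ is a sum of potentials of order at most $r$ with polynomially bounded total norm.*

*Proof.* Write $G=G_v$. Let $M\ge1$ be a polynomial bound on the total norm of its potentials. Put

$$\Phi(m)=\mathbb E_mG-\mathrm{KL}(m\|\mu),\qquad\gamma_i(m)(a)=\mathbb E_m[G\mid X_i=a].$$

Start at $m=\mu$ and sweep through the mean-field updates $h_i\leftarrow\gamma_i(m)$, $m_i\propto\mu_ie^{h_i}$. Stop after the first sweep whose changes to $m$ have total $\ell_1$ norm at most $1/(NM)$.

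An update increases $\Phi$ by $\mathrm{KL}(m_i^{\rm old}\|m_i^{\rm new})$. By Pinsker's inequality, every sweep but the last gains at least $1/(2N^3M^2)$. Since $\Phi$ stays in $[-M,M]$, there are polynomially many sweeps. At the end, $\|\gamma_i(m)-h_i\|_\infty\le1/N$ for every $i$.

Take $\Phi=\Phi(m)$. Then

$$Y=G-\mathbb E_mG-\sum_i\langle\xi_i,h_i\rangle.$$

This has the required form and mean zero, so $\mathbb E_me^Y\ge1$ by Jensen's inequality. Expanding the quadratic term about $m$, with each $\xi_i$ padded by zeros, gives

$$Y=\rho-\|U\xi\|^2+\sum_i\|U\xi_i\|^2+\sum_i\langle\xi_i,\gamma_i(m)-h_i\rangle.$$

Since $\|\xi_i\|_2^2\le2$, the third term is at most $2\,\mathrm{tr}\,U^\top U\le4S$. The fourth is at most $2$. Therefore

$$e^{2Y}\le e^{4+8S}\cdot e^{2\rho-4\xi^\top A\xi}\cdot e^{4\xi^\top A_-\xi}.$$

Cauchy–Schwarz, (6) and (7) complete the proof. ∎

### C.4 Combining the Components

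We have $\|Ux\|\le\sqrt{2SN}$ for every state $x$. For small $s>0$, let $\mathcal V$ consist of the points of $s\mathbb Z^d$ whose coordinates are at most $\sqrt{2SN}+1/s$ in absolute value. Put $I=\int_{\mathbb R}e^{-u^2}du$. Comparing each one-dimensional Riemann sum with $I$ gives, uniformly in $x$,

$$(s/I)^d\sum_{v\in\mathcal V}e^{G_v(x)}=(1+O(s))\,e^{H(x)}.\tag{8}$$

Take $s$ to be a small multiple of $\varepsilon$. As $d$ is bounded, $\mathcal V$ has polynomial size.

For each $v\in\mathcal V$, apply Lemma 13 and then Lemma 11, obtaining a number $\Phi_v$ and a measure $\nu_v$. Since $e^{\Phi_v}\le\mathbb E_\mu e^{G_v}$, we have

$$\big|e^{\Phi_v}\nu_v(E)-\mathbb E_\mu[e^{G_v}1_E]\big|\le\varepsilon\,\mathbb E_\mu e^{G_v}$$

for $E=[q]^N,E_1,\dots,E_\ell$. By (8), the measure $\nu=(s/I)^d\sum_ve^{\Phi_v}\nu_v$ satisfies

$$\nu(E)=\big(\pi(E)+O(\varepsilon)\big)\,\mathbb E_\mu e^H$$

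for the same events. Its total mass gives $Z$ within a factor $1+O(\varepsilon)$. For $\varepsilon$ a small multiple of $1/\ell$, its normalization is an $\ell$-summary, and Proposition 1 gives the fast sampler.

All computations can be carried out with polynomially many bits, since the potentials and log-probabilities are polynomially bounded. The spectral decomposition may be computed for a nearby matrix that dominates $A$, for which (6) still holds. Rounding $U$, the mean-field updates and the Fourier factors introduces exponentially small errors, which the estimates above absorb. This proves Theorem 3. ∎

**Remark 14.** For pairwise models one may take $A_i=\sum_av_{a}v_{a}^\top$ in Lemma 12, where $v_a$ is the vector with $f=\emptyset$. Theorem 3 then holds under the weaker condition that $\sum_{|e|=2}\|\theta_e\|_\infty^2$ is bounded.
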